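# Linearized Targets Make ε-Exploring Thompson Sampling Explore Deeply in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Practical ε-Exploring Thompson Sampling (PETS) tosses a coin at every step. With probability ε it acts greedily for a newly selected posterior sample, and otherwise it follows a base policy. Its regret analysis, like those of other randomized value-function methods, concerns a different algorithm, which follows one sample for a whole episode. We analyze the per-step rule, with independent Gaussian samples.

With the usual Bellman targets and noise of polynomial scale, the rule can have linear regret for $\exp(\widetilde\Omega(\epsilon\sqrt H))$ episodes of length $H$, whatever the base policy. We repair it by replacing the target with an affine approximation in the sampled parameter. This preserves the mean of the target, does not increase its variance, and adds no bonus term.

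Consider a $d$-dimensional linear MDP with a near-exact action maximizer, suitably inflated noise, and a base policy that is greedy for the posterior mean. For every $\epsilon\in(0,1]$, the regret over $K$ episodes is, with high probability,
$$\widetilde O\big(dH^3\sqrt{\kappa K/\epsilon}+d^2H^4/\epsilon^2\big).$$
Here $\kappa\le d$, and $\kappa=\widetilde O(p)$ when the features are Lipschitz in a bounded $p$-dimensional control. The factor $\sqrt{K/\epsilon}$ cannot be improved for this algorithm.

## 1 Introduction

An exploring agent must sometimes take a long sequence of actions whose only benefit is the information found at the end. Thompson Sampling (TS) usually achieves this *deep exploration* by commitment: it draws one value function and obeys it until the episode ends (Osband et al., 2019). Drawing a new sample at every step is a textbook way to lose this property. If half of the samples consider a trip worthwhile, and the trip can be abandoned at $H$ points, it is completed with probability $2^{-H}$ (Russo et al., 2018; Tarbouriech et al., 2023).

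PETS (Anonymous), a recent method for continuous control, gives up commitment twice. It selects among its parallel Langevin chains at every step, and it lets the selected chain act only with probability ε. It nevertheless improves several strong agents on standard benchmarks. Its regret theorem does not explain this, because the theorem concerns a committed algorithm with neither feature.

We ask whether this action rule can explore efficiently at all. Unlike the question of how well the chains mix, this one remains even with exact sampling. When $\epsilon=1/H$, an episode contains one Thompson action on average, so a cost of order $\epsilon^{-H}$ seems natural.

The answer depends on the Bellman target. Ordinarily each sample bootstraps from its own values. A pessimistic sample then reports that a distant opportunity is worthless, and the agent may consult such a sample at every step. We project the target onto the affine functions of the sampled parameter. Each decision on which samples disagree then raises the propagated mean relative to the propagated standard deviation, which makes earlier decisions more consistent. We prove that this effect gives polynomial regret in every linear MDP, with only a factor $\epsilon^{-1/2}$ in the leading term.

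### 1.1 Contributions

- We show that per-step ε-exploring TS with the usual targets has no $\mathrm{poly}(d,H)\sqrt K$ regret bound, for any constant ε and any noise scale between 1 and $\mathrm{poly}(H)$. The example has three states, two actions and $d=2$. The base policy may even be optimal (Theorem 3.1).
- We prove a $\mathrm{poly}(d,H)\sqrt{K/\epsilon}$ bound, plus a term logarithmic in $K$, for the same action rule with linearized targets, inflated noise and a mean-greedy base policy (Theorem 3.2). Actions are accessed only through a near-exact maximizer of linear critics. To our knowledge this is the first polynomial regret bound in linear MDPs for per-step value sampling, even at $\epsilon=1$.
- We show that the dependence $\sqrt{K/\epsilon}$ is tight for this algorithm (Proposition 4.1).

## 2 Preliminaries

**Reinforcement Learning** We consider an episodic MDP $(\mathcal S,\mathcal A,H,\mathbb P,r)$ with arbitrary state and action spaces. All maps are assumed measurable. Observed rewards lie in $[0,1]$ and have means $r_h(x,a)$. The MDP is *linear* (Jin et al., 2020): for a known map $\phi$ into the unit ball of $\mathbb R^d$,
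$$r_h(x,a)=\phi(x,a)^\top\theta_h,\qquad \mathbb P_hf(x,a)=\phi(x,a)^\top\mu_hf .$$
Here $\mu_hf=\int f\,d\mu_h$ for an unknown vector measure $\mu_h$, with $\|\mu_hf\|\le\sqrt d\,\|f\|_\infty$ and $\|\theta_h\|\le\sqrt d$. The initial states $x_1^k$ are arbitrary, and
$$\operatorname{Regret}(K)=\sum_{k=1}^K\big[V_1^*(x_1^k)-V_1^{\pi^k}(x_1^k)\big].$$

In episode $k$, write $\phi_h^\tau=\phi(x_h^\tau,a_h^\tau)$ and define the ridge regression
$$\Lambda_h=I+\sum_{\tau<k}\phi_h^\tau\phi_h^{\tau\top},\qquad \operatorname{Fit}_h(f)=\Lambda_h^{-1}\sum_{\tau<k}\phi_h^\tau\big(r_h^\tau+f(x_{h+1}^\tau)\big).$$
We usually suppress the index $k$. The letters $c,C$ denote positive absolute constants.

**Continuous Controls** We assume a deterministic optimizer $\mathsf a(x,w)$ satisfying
$$\phi(x,\mathsf a(x,w))^\top w\ge\sup_a\phi(x,a)^\top w-\eta\qquad\text{for all }x,w.\tag{1}$$
Under smoothness and Polyak–Łojasiewicz conditions like those of the PETS paper, gradient ascent achieves Eq 1 in a number of steps logarithmic in $\|w\|/\eta$ (Karimi et al., 2016). Any other optimizer satisfying Eq 1 is allowed.

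**ε-Exploring Thompson Sampling** Before each episode the agent computes a distribution for each critic parameter $w_h$. At step $h$, with probability ε and independently of the past, it draws a fresh $w_h$ and plays $\mathsf a(x_h,w_h)$. Otherwise it plays the base action. We call this the *per-step rule*. It is the action rule of PETS in the limit of many well-mixed chains.

## 3 Method

### 3.1 The Usual Targets

Langevin dynamics on the ridge loss with target $V_{h+1}$, at inverse temperature $1/(2\sigma^2)$, has the stationary law
$$w_h\sim\mathcal N\big(\operatorname{Fit}_h(V_{h+1}),\ \sigma^2\Lambda_h^{-1}\big).\tag{2}$$
An *own-value sampler* applies Eq 2 for $h=H,\dots,1$, starting from $V_{H+1}=0$. It takes $V_h(x)$ to be any number between $\min_a\phi(x,a)^\top w_h$ and $\max_a\phi(x,a)^\top w_h$, optionally clipped to an interval containing $[0,1]$. This covers Q-learning targets, as well as SARSA targets for any policy.

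**Theorem 3.1.** *For every sufficiently large $H$, there are a deterministic linear MDP with three states, two actions and $d=2$, and a sequence of initial states, with the following property. Run the per-step rule with exact maximization, any $\epsilon\in(0,1]$, any base policy, and any own-value sampler with $\sigma\ge1$. Then*
$$\mathbb E\operatorname{Regret}(K)\ge K/8\qquad\text{whenever}\qquad C\sigma^2H\le K\le\tfrac14\exp\!\big(c\,\epsilon\sqrt{H/\log H}\big).$$

The proof is in Appendix B.

### 3.2 Linearizing the Target

We maintain a Gaussian $\mathcal N(m_h,\Sigma_h)$ for each $w_h$. As in the bandit algorithm of Jin et al. (2023), the base action is greedy for the mean. Precisely, it is $\mathsf a(x,[m_h])$, where $[m]$ is a nearest point to $m$ in the grid $(\eta/\sqrt d)\mathbb Z^d$. The rounding is needed only for a union bound.

We start from the value that a sample $w$ assigns to the ε-mixture of its own action and the base action:
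$$\begin{aligned}\psi(x;w,m)&=(1-\epsilon)\,\phi(x,\mathsf a(x,[m]))+\epsilon\,\phi(x,\mathsf a(x,w)),\\ T(x;w,m)&=\operatorname{clip}_{[-H,B]}\big(\psi(x;w,m)^\top w\big).\end{aligned}\tag{3}$$
For $\epsilon=1$ this is a clipped Q-learning target. For every ε it is an own-value target, so Theorem 3.1 applies to it.

Write $w=m_h+\Sigma_h^{1/2}z$ with $z\sim\mathcal N(0,I)$. The least-squares affine approximation of $T$ as a function of $z$ is
$$t_h(x)+g_h(x)^\top z,\qquad t_h(x)=\mathbb E\,T(x;w,m_h),\quad g_h(x)=\mathbb E\,[z\,T(x;w,m_h)].\tag{4}$$
We use Eq 4 as the target in Eq 2. Being an orthogonal projection, it has the same mean as $T$ and no more variance. Since regression is affine in the target, the preceding critic is again Gaussian.

### 3.3 Implementation with Parallel Critics

The projection commutes with regression. We can therefore fit $n$ critics in parallel to their ordinary targets, and project afterwards.

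**Algorithm 1** ε-Exploring TS with Linearized Targets

For each episode $k=1,\dots,K$:

1. Set $m_{H+1}=0$ and $\Sigma_{H+1}=0$.
2. For $h=H,\dots,1$, let $F_h(z)=\operatorname{Fit}_h\big(T(\cdot\,;m_{h+1}+\Sigma_{h+1}^{1/2}z,\ m_{h+1})\big)$. Draw fresh independent $z_1,\dots,z_n\sim\mathcal N(0,I)$ and set
$$m_h=\frac1n\sum_iF_h(z_i),\qquad M_h=\frac1n\sum_iF_h(z_i)z_i^\top,\qquad \Sigma_h=\sigma^2\Lambda_h^{-1}+M_hM_h^\top .$$
3. For $h=1,\dots,H$: with probability ε, draw a fresh $w\sim\mathcal N(m_h,\Sigma_h)$ and play $\mathsf a(x_h,w)$. Otherwise play $\mathsf a(x_h,[m_h])$.

We also allow $n=\infty$, meaning that the averages are replaced by expectations. The Markov policy $\pi^k$ is then a deterministic function of the data, so no random seed is shared between the steps of an episode. With $n=K$, the algorithm uses polynomially many arithmetic operations and optimizer calls.

### 3.4 Regret Guarantee

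Given $\delta\in(0,1)$, let $\Gamma=100\,dHK/(\epsilon\delta)$ and $\ell=\log\Gamma$. For a sufficiently large absolute constant $c_\beta$, set
$$\eta=\Gamma^{-4},\quad \rho=4\sqrt\ell,\quad B=83H\rho,\quad \gamma=\frac{\epsilon}{2\rho},\quad \beta=c_\beta B\sqrt{d\ell},\quad \sigma=\frac{2\beta\sqrt H}{\gamma}.\tag{5}$$
Thus $\sigma=\Theta(\sqrt d\,H^{3/2}\ell^{3/2}/\epsilon)$.

Suppose each set $\{\phi(x,a):a\in\mathcal A\}$ contains a $(1/\Gamma)$-net of size at most $N_{\mathcal A}$, and put $\kappa=\min\{d,\log(2N_{\mathcal A})\}$. For finite action sets, $\kappa\le\log(2|\mathcal A|)$. If $\mathcal A$ lies in the unit ball of $\mathbb R^p$ and $\phi$ is $L_\phi$-Lipschitz in $a$, then $\kappa=O(p\log(2+\Gamma L_\phi))$.

**Theorem 3.2.** *Consider any linear MDP, any $\epsilon\in(0,1]$ and any $n\ge K$, including $n=\infty$. With the parameters in Eq 5 and an optimizer satisfying Eq 1, Algorithm 1 satisfies*
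$$\operatorname{Regret}(K)\le C\,dH^3\ell^2\sqrt{\frac{\kappa K}{\epsilon}}+C\,\frac{d^2H^4\ell^4}{\epsilon^2}$$
*with probability at least $1-\delta$.*

The proof is in Appendix A. At $\epsilon=1$ and $\kappa=d$, the leading term is a factor $H$ above the $\widetilde O(d^{3/2}H^2\sqrt K)$ stated for committed sampling by Ishfaq et al. (2024a) and in the PETS paper. For Lipschitz controls of fixed dimension, it is linear in $d$. At $\epsilon=1/H$, one Thompson action per episode on average gives a leading term of $\widetilde O(dH^{7/2}\sqrt{\kappa K})$.

## 4 Understanding the Guarantee

We address three questions. (1) How does linearization remove the exponential cost? (2) Why is an ε-fraction of control enough? (3) Can the dependence on ε be improved?

### 4.1 Exploration on a Chain

Take $\epsilon=1$ and omit clipping. The agent faces $J$ successive doors and can leave at each of them for a reward of zero. The reward behind the last door is distributed as $\mathcal N(0,1)$, and everything else is known. With Q-learning targets and ties broken toward leaving, the per-step rule passes all the doors with probability $2^{-J}$.

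With linearized targets, the value of continuing when $j$ further doors remain is $\mathcal N(\nu_j,s_j^2)$, where $(\nu_0,s_0)=(0,1)$. Put $b_j=\nu_j/s_j$ and let $\Phi$ be the standard normal distribution function. Projecting the positive part of this Gaussian gives
$$s_{j+1}=s_j\Phi(b_j),\qquad b_{j+1}=b_j+\Phi'(b_j)/\Phi(b_j),\qquad \nu_{j+1}\ge\nu_j .$$
The increments of $b_j$ are at most $e^{-b_j^2/2}$, so $b_J\le\sqrt{2\log J}+2$. Since $\nu_1=1/\sqrt{2\pi}$, the probability of passing every door is
$$\prod_{j<J}\Phi(b_j)=s_J=\frac{\nu_J}{b_J}\ge\frac{1}{\sqrt{2\pi}\,(\sqrt{2\log J}+2)}.$$
The same action rule now succeeds with probability $\Omega(1/\sqrt{\log J})$.

### 4.2 The Role of ε

All estimation errors can be corrected by reweighting the samples. With the noise level in Eq 5, the weights lie in $[1-\epsilon/2,1+\epsilon/2]$ outside a negligible event.

Let $A$ be the sampled advantage of some action over the base action. The base action is greedy for the mean, so $\mathbb EA\le0$ up to optimization error. Any weight $L$ in the above range then satisfies
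$$\mathbb E[LA]\le\epsilon\,\mathbb E[LA_+].$$
The left side is what the base action loses once estimation errors are corrected. The right side is at most the gain that Eq 3 credits to the occasional Thompson action. The gain covers the loss at each state separately, so no product of $H$ probabilities appears.

### 4.3 Tightness in ε

**Proposition 4.1.** *Let $\epsilon\le1/64$ and $K\ge1/\epsilon$. There is an instance with $H=1$ and $d=2$ on which Algorithm 1, with $\eta$ as in Eq 5 and any $\sigma$ and $n$, has $\mathbb E\operatorname{Regret}(K)\ge c\sqrt{K/\epsilon}$.*

The proof is in Appendix B. We do not claim that the powers of $H$ or the additive term in Theorem 3.2 are optimal.

## 5 Related Work

**Exploration.** Dearden et al. (1998) proposed sampling action values at each step. Osband et al. (2016) found experimentally that this explores much worse than episodic commitment. Russo et al. (2018), Janz et al. (2019) and Tarbouriech et al. (2023) give examples of exponential failure for particular posteriors. Theorem 3.1 builds on their chain construction, and treats the regression sampler as it learns from an empty buffer alongside an arbitrary base policy. Dann et al. (2022) analyze ε-greedy exploration through an instance-dependent quantity that can be exponentially bad.

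Efficient Markov policies are known when optimism is added explicitly (Jin et al., 2020; O'Donoghue, 2021; Tarbouriech et al., 2023). The contribution of Theorem 3.2 is that the per-step Thompson rule itself can be efficient.

**Thompson Sampling.** The ε-exploring rule is due to Jin et al. (2023), who study multi-armed bandits. Regret bounds for randomized value functions in linear MDPs keep their perturbations fixed during an episode (Zanette et al., 2020; Ishfaq et al., 2021; 2024a). Linear dependence on $d$, with better dependence on $H$ than ours, is available using explicit bonuses (He et al., 2023) or a feel-good term (Ishfaq et al., 2024b). Janz et al. (2026) analyze uniform selection from a persistent ensemble in linear bandits, where within-episode commitment does not arise.

**Propagating Uncertainty.** Statistical linearization comes from nonlinear filtering, and Geist & Pietquin (2010) brought it to value estimation. Jeong et al. (2019) use Gaussian moment matching for Q-learning. Lemma A.5 is a frequentist relative of the uncertainty Bellman equation of O'Donoghue et al. (2018), who use per-step sampling as a heuristic. Janz et al. (2019) propagate a full covariance along a reference policy.

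Our optimism argument has three antecedents. Golowich & Moitra (2024) build explicit bonuses from Gaussian averages of maxima. Luo et al. (2021) obtain global exploration by propagating local exploration costs. Controlling a Gaussian shift through a nearly constant likelihood ratio is the idea behind the Gaussian mechanism of differential privacy (Dwork & Roth, 2014), which Abernethy et al. (2019) apply to online learning.

## 6 Conclusion

The action rule of PETS can fail for superpolynomially many episodes with the usual targets. With linearized targets, inflated noise and a mean-greedy base policy, it explores efficiently in every linear MDP for which linear critics can be maximized accurately. Deep exploration by TS therefore requires neither a sample held for the episode nor a sample in control of every step. Our analysis uses exact Gaussian draws and at least $K$ parallel regressions. It does not cover small ensembles of unmixed Langevin chains or neural critics.

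## A Regret Analysis

We use two results of Abbasi-Yadkori et al. (2011, Theorem 1 and Lemma 11). Let $\phi_\tau$ be predictable vectors in the unit ball, let $\Lambda_k=I+\sum_{\tau<k}\phi_\tau\phi_\tau^\top$, and let $\xi_\tau$ be martingale differences with $|\xi_\tau|\le b$. With probability at least $1-\delta'$, for all $k\le K$,
$$\Big\|\sum_{\tau<k}\phi_\tau\xi_\tau\Big\|_{\Lambda_k^{-1}}^2\le b^2\big(d\log(1+K)+2\log(1/\delta')\big).\tag{6}$$
Also, deterministically,
$$\sum_{k\le K}\|\phi_k\|^2_{\Lambda_k^{-1}}\le2d\log(1+K).\tag{7}$$

Throughout, $I\preceq\Lambda_h\preceq KI$, $|T|\le B$, $\|g_h(x)\|\le B$ and $\gamma\le1/2$. Clipping is monotone and 1-Lipschitz, so Eq 1 gives
$$T(x;w+u,m)\ge T(x;w,m)-|\psi(x;w,m)^\top u|-\eta.\tag{8}$$
In particular, $|T(x;w,m)-T(x;w',m)|\le\|w-w'\|+\eta$. Since $\|m-[m]\|\le\eta/2$, the base action is $2\eta$-optimal for $m$. Note also that $t_{H+1}=0$ and $g_{H+1}=0$.

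**Lemma A.1** (Concentration). *With probability at least $1-\delta/2$, for all $k$, $h$ and $v\in\mathbb R^d$,*
$$\|m_h-\theta_h-\mu_ht_{h+1}\|_{\Lambda_h}\le\beta,\qquad \|M_hv-\mu_h(v^\top g_{h+1})\|_{\Lambda_h}\le\beta\|v\|.\tag{9}$$

*Proof. Ensemble error.* The $\Lambda_h$-norm of a ridge fit is at most the Euclidean norm of its vector of responses. Hence $\|F_h(z)\|_{\Lambda_h}\le2B\sqrt K$.

Condition on everything preceding the draw of $z_1,\dots,z_n$. For unit vectors $u,v$, the variables $u^\top\Lambda_h^{1/2}F_h(z)$ and $u^\top\Lambda_h^{1/2}F_h(z)\,z^\top v$ are sub-Gaussian at scale $CB\sqrt K$. Apply the sub-Gaussian tail bound to their sample means, and take a union bound over $k$, $h$ and $1/4$-nets of the sphere. With probability at least $1-\delta/4$, all the quantities
$$\|m_h-\mathbb EF_h(z)\|_{\Lambda_h},\qquad \big\|\Lambda_h^{1/2}(M_h-\mathbb E[F_h(z)z^\top])\big\|_{\rm op}$$
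are at most $CB\sqrt{K(d+\ell)/n}\le\beta/2$. On this event $\|m_h\|\le2B\sqrt K$ and $\|M_h\|_{\rm op}\le2B\sqrt K+\beta$. Since $B\le\beta\le\sigma$, it follows that
$$\mathbb E_z\|m_h+\Sigma_h^{1/2}z\|^2\le14\,dK\sigma^2.\tag{10}$$

*Regression error.* Put
$$e(w,m)=\operatorname{Fit}_h(T(\cdot\,;w,m))-\theta_h-\mu_hT(\cdot\,;w,m).$$
For fixed $(w,m)$,
$$\Lambda_he(w,m)=\sum_{\tau<k}\phi_h^\tau\xi_\tau-\big(\theta_h+\mu_hT(\cdot\,;w,m)\big),$$
where the $\xi_\tau$ are martingale differences bounded by $3B$. The last term has norm at most $2B\sqrt d$.

Let $R=\sigma\Gamma^2$. The function $T$ depends on $m$ only through $[m]$. Apply Eq 6 to every $h$, every $w$ in an $\eta$-net of the ball of radius $R$, and every grid point $[m]$ with $\|m\|\le R$. The logarithm of the number of these choices is at most $Cd(\ell+\log c_\beta)$. Moving $w$ to the net changes $T$ by at most $2\eta$, and so changes $e$ by at most $4\eta\sqrt{dK}\le1$ in the $\Lambda_h$-norm. Thus, with probability at least $1-\delta/4$, for all $k,h$ and all $\|w\|,\|m\|\le R$,
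$$\|e(w,m)\|_{\Lambda_h}\le CB\sqrt{d(\ell+\log c_\beta)}\le\beta/4,$$
provided $c_\beta$ is large enough.

For every $w$ we also have $\|e(w,m)\|_{\Lambda_h}\le4B\sqrt{dK}$. Now take $m=m_{h+1}$ and $w=m_{h+1}+\Sigma_{h+1}^{1/2}z$. By Eq 10, $\Pr_z(\|w\|>R)\le14dK/\Gamma^4$. Consequently $\mathbb E_z\|e\|_{\Lambda_h}^2\le\beta^2/4$. Finally,
$$\mathbb EF_h(z)-\theta_h-\mu_ht_{h+1}=\mathbb E_ze,\qquad \mathbb E[F_h(z)z^\top v]-\mu_h(v^\top g_{h+1})=\mathbb E_z[e\,z^\top v].$$
By Cauchy–Schwarz, their $\Lambda_h$-norms are at most $\beta/2$ and $\beta\|v\|/2$. Adding the ensemble error proves Eq 9. □

In Lemmas A.3–A.6 we assume Eq 9 and fix an episode, with policy $\pi$. The symbol $\mathbb E$ integrates over a fresh $z\sim\mathcal N(0,I)$. The symbol $\mathbb E^\pi$ integrates over a trajectory of $\pi$ from that episode's initial state. We write $\pi_hf(x)$ for the mean of $f(x,a)$ under $a\sim\pi_h(\cdot|x)$.

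**Definition A.2** (Corrected values). Set $U_{H+1}=0$ and $v_{H+1}=0$. For $h=H,\dots,1$, define
$$q_h=\theta_h+\mu_hU_{h+1},\qquad v_h=\Sigma_h^{-1/2}(q_h-m_h),\qquad U_h=t_h+v_h^\top g_h .$$
Also let $y_h(x,a)=\phi(x,a)^\top q_h$ and $s_h(x,a)=\|\phi(x,a)\|_{\Sigma_h}$, with $s_{H+1}=0$.

These quantities appear only in the analysis. By construction,
$$y_h=r_h+\mathbb P_hU_{h+1},\qquad U_h(x)=\mathbb E\big[(1+v_h^\top z)\,T(x;m_h+\Sigma_h^{1/2}z,m_h)\big].\tag{11}$$

**Lemma A.3** (The correction is small). *For every $h$, $\|v_h\|\le\gamma$.*

*Proof.* We show by backward induction that $\|v_h\|^2\le(H-h+1)\gamma^2/H$. By Eq 9,
$$q_h-m_h=M_hv_{h+1}+\zeta,\qquad \|\zeta\|_{\Lambda_h}\le\beta(1+\|v_{h+1}\|)\le2\beta .$$
The block matrix $D=[M_h,\ \sigma\Lambda_h^{-1/2}]$ satisfies $DD^\top=\Sigma_h$, so $\Sigma_h^{-1/2}D$ has operator norm one. It maps the stacked vector $(v_{h+1},\Lambda_h^{1/2}\zeta/\sigma)$ to $v_h$. Therefore
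$$\|v_h\|^2\le\|v_{h+1}\|^2+4\beta^2/\sigma^2=\|v_{h+1}\|^2+\gamma^2/H.\qquad\square$$

**Lemma A.4** (Optimism). *For every $h$, $U_h\ge V_h^*-60(H-h+1)H\eta$ and $y_h\ge-1/2$.*

*Proof.* Assume the first claim at step $h+1$; it is trivial at $H+1$. Then
$$y_h\ge Q_h^*-60(H-h)H\eta\ge-1/2 .$$
Since $Q_h^*\le H$, it suffices to prove, for every $x$ and $a$, that
$$U_h(x)\ge\min\{H,y_h(x,a)\}-60H\eta.\tag{12}$$
Fix $x$ and $a$. Write $w=m_h+\Sigma_h^{1/2}z$ and $T=T(x;w,m_h)$, and let $\bar a$ be the base action at $x$.

*Truncating the weight.* Let $Z=v_h^\top z$, let $Z'$ be $Z$ clipped to $[-\epsilon/2,\epsilon/2]$, and put $L=1+Z'$. By symmetry, $\mathbb EL=1$. For a standard normal $G$, both $\mathbb E(|G|-\rho)_+^2$ and $\mathbb E(G-\rho)_+$ are at most $e^{-\rho^2/2}=\eta^2$. Lemma A.3 and $\gamma\rho=\epsilon/2$ therefore give $\|Z-Z'\|_{L^2}\le\gamma\eta$. By Eq 11,
$$U_h(x)\ge\mathbb E[LT]-B\gamma\eta\ge\mathbb E[LT]-42H\eta .$$

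Define the Gaussian variables
$$X=\phi(x,\bar a)^\top w,\qquad A=\phi(x,a)^\top w-X,\qquad Y=X+\epsilon A .$$
By Eq 1, $\psi^\top w\ge X+\epsilon A_+-\eta=\max\{X,Y\}-\eta$. Hence
$$U_h(x)\ge\mathbb E\big[L\operatorname{clip}_{[-H,B]}(\max\{X,Y\})\big]-43H\eta.\tag{13}$$

*Case 1: for $X$ or for $Y$, the mean plus the standard deviation is at least $27H$.* Then $\max\{X,Y\}\ge27H$ with probability at least $\Pr(G\ge1)>1/7$. Since $L\ge1/2$ and $\mathbb EL=1$, the expectation in Eq 13 is at least
$$-H+\tfrac12\cdot28H\cdot\tfrac17=H .$$
This proves Eq 12 in this case.

*Case 2: both sums are below $27H$.* Each of $X$ and $Y$ has the form $u^\top w$, with $u$ a convex combination of features at $x$. If its standard deviation is $s$, then its mean satisfies
$$u^\top m_h=u^\top q_h-u^\top\Sigma_h^{1/2}v_h\ge-\tfrac12-\tfrac s2 .$$
Both standard deviations are therefore below $56H$. Since $B\ge27H+56H\rho$, the overshoots $\mathbb E(X-B)_+$ and $\mathbb E(Y-B)_+$ are each at most $56H\eta^2$. Removing the clip in Eq 13 thus costs at most $168H\eta^2\le H\eta$, and
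$$U_h(x)\ge\mathbb E[L(X+\epsilon A_+)]-44H\eta .$$

The base action is $2\eta$-optimal for $m_h$, so $\mathbb EA\le2\eta$. Writing $A=A_+-A_-$ gives the key inequality
$$\begin{aligned}\mathbb E[LA]-\epsilon\,\mathbb E[LA_+]&\le(1-\epsilon)(1+\tfrac\epsilon2)\,\mathbb EA_+-(1-\tfrac\epsilon2)\,\mathbb EA_-\\&\le(1-\tfrac\epsilon2)\,\mathbb EA\le2\eta .\end{aligned}$$
Hence $U_h(x)\ge\mathbb E[L(X+A)]-46H\eta$.

Finally, $\mathbb E[(1+Z)(X+A)]=y_h(x,a)$. The variable $X+A=(Y-(1-\epsilon)X)/\epsilon$ has standard deviation at most $112H/\epsilon$, and $Z-Z'$ is centered. Therefore
$$\mathbb E[L(X+A)]\ge y_h(x,a)-112H\gamma\eta/\epsilon\ge y_h(x,a)-14H\eta .$$
This proves Eq 12. □

The next lemma shows that linearization propagates only the uncertainty that the per-step policy will encounter. Define
$$S_h=\mathbb E^\pi s_h(x_h,a_h)^2,\qquad W=\sum_{h=1}^H\mathbb E^\pi\|\phi(x_h,a_h)\|_{\Lambda_h^{-1}}^2 .$$

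**Lemma A.5** (On-policy variance). *For all $h$ and $x$,*
$$\|g_h(x)\|\le\pi_hs_h(x)+2\sqrt{B\eta},\qquad S_h\le6\sigma^2(W+1/K).$$

*Proof.* Suppose $g_h(x)\ne0$, and let $u=-g_h(x)/\|g_h(x)\|$. Put
$$f(\tau)=\mathbb E\,T\big(x;m_h+\Sigma_h^{1/2}(z+\tau u),m_h\big).$$
Differentiating the Gaussian density gives $f'(0)=-\|g_h(x)\|$ and $|f''|\le B\,\mathbb E|G^2-1|\le2B$.

The action of $\pi_h$ is $\bar a$ with probability $1-\epsilon$ and $\mathsf a(x,w)$ with probability ε. Hence $\mathbb E|\psi^\top\Sigma_h^{1/2}u|\le\pi_hs_h(x)$. For $\tau>0$, Eq 8 and Taylor's theorem now yield
$$f(0)-\tau\,\pi_hs_h(x)-\eta\le f(\tau)\le f(0)-\tau\|g_h(x)\|+B\tau^2 .$$
Taking $\tau=\sqrt{\eta/B}$ proves the first claim.

Write $\phi=\phi(x,a)$. By Eq 9 and the first claim,
$$\|M_h^\top\phi\|=\sup_{\|v\|=1}\phi^\top M_hv\le\beta\|\phi\|_{\Lambda_h^{-1}}+2\sqrt{B\eta}+\mathbb P_h(\pi_{h+1}s_{h+1})(x,a).$$
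Substitute this into $s_h^2=\sigma^2\|\phi\|_{\Lambda_h^{-1}}^2+\|M_h^\top\phi\|^2$. Using $(b+b')^2\le2Hb^2+(1+1/H)b'^2$, Jensen's inequality and $4H\beta^2\le\sigma^2$, we obtain
$$S_h\le2\sigma^2\,\mathbb E^\pi\|\phi(x_h,a_h)\|_{\Lambda_h^{-1}}^2+16HB\eta+(1+1/H)S_{h+1}.$$
Since $(1+1/H)^H\le3$, unrolling gives
$$S_h\le6\sigma^2W+48H^2B\eta\le6\sigma^2(W+1/K).\qquad\square$$

**Lemma A.6** (Error bound). *For all $h$ and $x$,*
$$U_h(x)-\pi_hy_h(x)\le C\sqrt{\epsilon\kappa\,\pi_hs_h^2(x)}+\frac{\pi_hs_h^2(x)}H+\sqrt{B\eta}.$$

*Proof.* We suppress $h$ and $x$. We first show that
$$\mathbb E\sup_a\frac{(\phi(a)^\top\Sigma^{1/2}z)^2}{s(a)^2}\le C\kappa.\tag{14}$$
The left side is at most $\mathbb E\|z\|^2=d$.

For the other bound, Eq 9 gives $\|M_h\|_{\rm op}\le\beta+B\sqrt d\le\sigma$. Thus $(\sigma^2/K)I\preceq\Sigma\preceq2\sigma^2I$. Also $\|\phi(a)\|\ge1/\sqrt d$, because $\phi(a)^\top\mu_h1=1$. Moving $\phi(a)$ to its $(1/\Gamma)$-net therefore moves the unit vector $\Sigma^{1/2}\phi(a)/s(a)$ by at most $\sqrt{8dK}/\Gamma\le1/\sqrt d$. So the left side of Eq 14 is at most 2 plus twice the expected maximum of $N_{\mathcal A}$ squared standard normals. This is at most $C\log(2N_{\mathcal A})$, which proves Eq 14.

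Write $\phi(a)^\top w=y(a)+\Delta(a)$, where $\Delta(a)=\phi(a)^\top\Sigma^{1/2}(z-v)$. Lemma A.4 gives $y\ge-H/2$. Using $(|\Delta|-H/2)_+\le\Delta^2/(2H)$, we have both
$$\max\{-H,y+\Delta\}\le y+\Delta+\frac{\Delta^2}{2H}\qquad\text{and}\qquad\max\{-H,y+\Delta\}\le y+|\Delta| .$$
Apply the first bound to $\bar a$ and the second to $a_w=\mathsf a(x,w)$. Convexity of $\max\{-H,\cdot\}$ gives
$$T\le(1-\epsilon)\Big[y(\bar a)+\Delta(\bar a)+\frac{\Delta(\bar a)^2}{2H}\Big]+\epsilon\big[y(a_w)+|\Delta(a_w)|\big].$$
The action $\bar a$ does not depend on $z$. Hence $\mathbb E\Delta(\bar a)\le\gamma s(\bar a)$ and $\mathbb E\Delta(\bar a)^2\le2s(\bar a)^2$, and so
$$t\le\pi y+\gamma\,\pi s+\frac{\pi s^2}H+\epsilon\,\mathbb E|\phi(a_w)^\top\Sigma^{1/2}z| .$$
By Eq 14 and Cauchy–Schwarz, the last term is at most
$$\epsilon\sqrt{C\kappa\,\mathbb Es(a_w)^2}\le\sqrt{C\kappa\epsilon\,\pi s^2}.$$
By Lemmas A.3 and A.5, $U-t=v^\top g\le\gamma\,\pi s+\sqrt{B\eta}$. Since $2\gamma\le\sqrt\epsilon$ and $\kappa\ge\log2$, the lemma follows. □

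*Proof of Theorem 3.2.* Assume Eq 9, and let $W_k$ be the value of $W$ in episode $k$.

**Bounding one episode.** By Eq 11,
$$U_h-V_h^\pi=(U_h-\pi_hy_h)+\pi_h\mathbb P_h(U_{h+1}-V_{h+1}^\pi).$$
Unroll this identity, and apply Lemmas A.4 and A.6 with Jensen's inequality. Then apply Lemma A.5:
$$\begin{aligned}V_1^*(x_1^k)-V_1^{\pi^k}(x_1^k)&\le60H^2\eta+\sum_{h=1}^H\Big(C\sqrt{\epsilon\kappa S_h}+\frac{S_h}H+\sqrt{B\eta}\Big)\\&\le CH\sigma\sqrt{\epsilon\kappa(W_k+1/K)}+C\sigma^2(W_k+1/K).\end{aligned}\tag{15}$$
The terms containing $\eta$ have been absorbed into $C\sigma^2/K$.

**Bounding the sum.** Let $\widehat W_k=\sum_h\|\phi_h^k\|^2_{(\Lambda_h^k)^{-1}}\in[0,H]$. Its conditional mean, given everything preceding the first action of episode $k$, is $W_k$. Since $e^{-u}\le1-u/2$ on $[0,1]$, the process
$$\exp\Big(\sum_{j\le k}\big(W_j/2-\widehat W_j\big)/H\Big)$$
is a supermartingale. By Markov's inequality and Eq 7, with probability at least $1-\delta/2$,
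$$\sum_kW_k\le2\sum_k\widehat W_k+2H\log(2/\delta)\le CHd\ell .$$

Sum Eq 15 over $k$ and apply Cauchy–Schwarz. With probability at least $1-\delta$,
$$\operatorname{Regret}(K)\le CH\sigma\sqrt{\epsilon\kappa KHd\ell}+C\sigma^2Hd\ell .$$
Substituting $\sigma=\Theta(\sqrt d\,H^{3/2}\ell^{3/2}/\epsilon)$ completes the proof. □

## B Lower Bounds

*Proof of Theorem 3.1.*

**The instance.** Let $J=\lfloor\sqrt{H/\log H}\rfloor$, so that $1\le J\le H/2$ for large $H$. The states are *door*, *tunnel* and *out*, and the features are the basis vectors $e_0,e_1$.

- At the door, the two actions have features $e_0$ (leave) and $e_1$ (continue). Both actions have feature $e_1$ in the tunnel and $e_0$ when out.
- Feature $e_0$ leads out. At step $h$, feature $e_1$ leads to the door if $h<J$ and to the tunnel otherwise.
- The nonzero rewards are $r_h(e_0)=1/(4J)$ for $h\le J$, $r_H(e_0)=1/4$ and $r_H(e_1)=1$.

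Odd episodes start out and even episodes start at the door. An even episode earns 1 if it enters the tunnel, and at most $1/2$ otherwise.

**A bottleneck.** Put $N=\lceil4096\sigma^2H\rceil$. Consider an even episode preceded by exactly $N$ tunnel entries. Let $n_{h,j}$ count the earlier uses of $e_j$ at step $h$. All these counts are at least $N$, and $n_{h,1}=N$ for $h>J$. A sample satisfies
$$w_h(j)=\frac{n_{h,j}}{n_{h,j}+1}\big(r_h(e_j)+V_{h+1}(\text{successor of }e_j)\big)+\xi_{h,j}.$$
The $\xi_{h,j}$ are independent centered Gaussians with variances $\sigma^2/(n_{h,j}+1)\le1/(4096H)$. Define three events:

- $\mathcal E_1$: $\big|\sum_{i\ge h}\xi_{i,0}\big|\le1/32$ for all $h$.
- $\mathcal E_2$: $|\xi_{h,j}|\le1/(16J)$ for all $h\le J$ and both $j$.
- $\mathcal E_3$: $\sum_{i=J+1}^h\xi_{i,1}\le1/8$ for all $h>J$, and $\sum_{i=J+1}^H\xi_{i,1}\le-1$.

Kolmogorov's inequality gives $\Pr(\mathcal E_1^c)\le1/4$. A union bound gives $\Pr(\mathcal E_2^c)\le4Je^{-8H/J^2}\le1/4$.

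The full sum in $\mathcal E_3$ has variance $\varsigma^2\in[2^{-14},2^{-12}]$. Embed its partial sums in a Brownian motion. The reflection principle then gives
$$\Pr(\mathcal E_3)\ge\Pr(1\le\varsigma G\le5/4)\ge c,$$
where $G$ is standard normal. The event $\mathcal E_3$ is independent of the other two. Hence all three hold with probability at least an absolute constant $p_0>0$.

**On these events the sample leaves at every door.** We first show, by backward induction, that $V_h(\text{out})=w_h(0)\in[3/16,9/16]$. The remaining rewards sum to a value in $[1/4,1/2]$. The noise contributes at most $1/32$, and the ridge shrinkage contributes at most $H/(N+1)\le1/32$. Clipping is inactive in this range.

For $h>J$,
$$V_h(\text{tunnel})_+\le\big(r_h(e_1)+V_{h+1}(\text{tunnel})_++\xi_{h,1}\big)_+ .$$
Unrolling this on $\mathcal E_3$ gives $V_{J+1}(\text{tunnel})\le1/8<V_{J+1}(\text{out})$.

Now let $h\le J$, and suppose the successor of $e_1$ has value at most $u=V_{h+1}(\text{out})$. Then
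$$w_h(1)\le u+\frac1{16J}<u+\frac1{4J}-\frac1{N+1}-\frac1{16J}\le w_h(0).$$
So the sample strictly prefers to leave at step $h$. The own-value property also gives $V_h(\text{door})\le V_h(\text{out})$, which continues the induction.

**The regret.** In such an episode, at each door and conditionally on the past, the agent leaves with probability at least $\epsilon p_0$, whatever the base policy does. It enters the tunnel with probability at most $e^{-\epsilon p_0J}$.

If $K\le e^{\epsilon p_0J}/4$, a union bound shows that there are at most $N$ entries in total with probability at least $3/4$. For $K\ge8N$, it follows that
$$\mathbb E\operatorname{Regret}(K)\ge\tfrac12\cdot\tfrac34\big(\lfloor K/2\rfloor-N\big)\ge K/8.\qquad\square$$

*Proof of Proposition 4.1.* Let $N=\lceil\epsilon K\rceil\le K/32$ and $\Delta=1/(4\sqrt N)$. Feature $e_0$ pays $1/2$, and feature $e_1$ pays a Bernoulli reward of mean $1/2+\Delta$. The first $11N$ episodes start in a state that offers only $e_0$. The remaining episodes start in a state that offers both features.

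Let $R_j$ be the total of the first $j$ rewards in the reward sequence of $e_1$. Consider the event that $R_j\le j/2$ for every $N\le j\le5N$. Its probability is positive for each $N$, and has a positive limit by the invariance principle. It is therefore at least $c$. Independently, Markov's inequality shows that at most $4N$ of the coin tosses call for a Thompson action, with probability at least $3/4$.

For $H=1$, the mean $m_1$ is the ridge estimate. On the two events above, once $e_1$ has been played $j\in[N,5N]$ times,
$$m_1(0)-m_1(1)\ge\frac1{2(5N+1)}-\frac1{2(11N+1)}>2\eta .$$
The base policy then plays $e_0$, so only Thompson actions can increase $j$. Hence $e_1$ is played at most $5N$ times, and at least $K-16N\ge K/2$ episodes each lose $\Delta$. The expected regret is at least $cK\Delta\ge c'\sqrt{K/\epsilon}$. □
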